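\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}

\title{A Four-Sample Proof of Uniform Complete Observability for a USBL/DVL Navigation Filter}
\author{Claude}
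\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Morgado, Batista, Oliveira, and Silvestre that the linear time-varying system underlying their USBL/DVL navigation filter is uniformly completely observable. The hypotheses are four non-coplanar receivers, ranges bounded above and away from zero, and continuous bounded linear and angular velocities. The proof samples the output at four instants and applies the mean value theorem. It needs no formula for the transition matrix, no case analysis, and no auxiliary observability criterion. The conclusion holds for every window length, and the original bounds on the accelerations are not required. Observability of the nonlinear model follows in a few lines, and stability of the filter follows from the standard Kalman--Bucy theorem.
\end{abstract}

\section{Introduction}
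\label{sec:intro}

A navigation filter for an underwater vehicle should converge however poor its initial estimate is. One way to ensure this is to embed the nonlinear kinematics in a linear time-varying (LTV) system and run a Kalman filter on that system. The difficulty then lies in proving uniform complete observability (UCO), that is, in bounding the observability Gramian uniformly in time.

Consider a vehicle that moves in a constant unknown current near a fixed transponder. An Ultra-Short Baseline (USBL) array gives the ranges from the transponder to several on-board receivers, a Doppler Velocity Log (DVL) gives the velocity relative to the water, and rate gyros give the angular velocity. Morgado, Batista, Oliveira, and Silvestre \cite{MBOS} constructed an LTV system for this scenario. They showed that it is observable \cite[Thm.~1]{MBOS}, that its observers also serve the nonlinear model \cite[Thm.~2]{MBOS}, and that it is UCO \cite[Thm.~4]{MBOS}. The last theorem is the one that makes their filter globally asymptotically stable (GAS). Its proof uses the explicit transition matrix, separates four cases according to which blocks of the initial state vanish, and repeatedly applies a lemma that requires a bounded second derivative. The lower bounds in these cases depend on the initial state and must then be made uniform.

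Several general tests avoid the transition matrix by differentiating the output, see \cite{BPP}, \cite{BPSO}, \cite{MES}, and the account in \cite{Berkane}. In the present system the last state first appears in the second derivative of the output. Applied directly, these tests therefore require regularity of the accelerations beyond what is assumed in \cite{MBOS}. The recent criteria of Berkane \cite{Berkane} concern constant state matrices, and cascades of constant systems with a sufficiently regular coupling. Other works change the model, as in \cite{IP} for a single range and in \cite{HS} for squared ranges to fixed sources. The closest analysis of this kind is \cite{HHS}. It also covers geometries that need an exciting motion, and it combines the transition matrix, two output derivatives, and a contradiction argument on long windows.

The contribution of this paper is one direct estimate from which all three theorems of \cite{MBOS} follow, for the same LTV system. If the output has small energy on a window, it is small at four equally spaced instants. The position and range states are read off at those instants, and difference quotients bound the remaining states. No coefficient of the system is differentiated. Consequently, with non-coplanar receivers and ranges bounded above and away from zero, continuous bounded velocities suffice for UCO, with any window length.

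The model, the augmentation, and the filter are those of \cite{MBOS}, and the two devices in the proof are classical. Bounding a derivative through values at separated points is the usual first step in proving interpolation inequalities \cite[Sec.~7.12]{GT}. Treating states already bounded by the output as perturbations is the idea behind the invariance of UCO under output injection, see \cite{ZZ}. No result of either reference is invoked.

Section \ref{sec:framework} states the model. Section \ref{sec:design} recalls the LTV system, proves the estimate, and derives its consequences. Section \ref{sec:conclusions} concludes.

\section{Problem framework}
\label{sec:framework}

Let $\R(t)\in SO(3)$ be the rotation from the body frame to the inertial frame. It satisfies $\dot\R=\R\Sk(\w)$, where $\w$ is the angular velocity and $\Sk(\w)\mathbf{a}=\w\times\mathbf{a}$. In body coordinates, let $\rr$ be the position of the transponder, $\vv_c$ the current, $\vv_r$ the DVL reading, and $\vv=\vv_r+\vv_c$ the velocity of the vehicle. The receivers are at fixed points $\bb_1,\dots,\bb_{n_r}$ of the body frame. With the transponder fixed and the current constant in the inertial frame, the model is
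\begin{equation}
\label{eq:body}
\left\{
\begin{aligned}
\dot\rr&=-\Sk(\w)\rr-\vv_c-\vv_r,\\
\dot\vv_c&=-\Sk(\w)\vv_c,\\
\rho_i&=\|\bb_i-\rr\|,\qquad i=1,\dots,n_r.
\end{aligned}
\right.
\end{equation}
As in \cite{MBOS}, the signals $\w$, $\R$, $\vv_r$, and $\rho_i$ are known and continuous for $t\ge t_0$. The task is to estimate $\rr$ and $\vv_c$.

\section{Filter design}
\label{sec:design}

Sections \ref{sec:transf} and \ref{sec:aug} reproduce the construction of \cite{MBOS}. The new argument is the proof of Theorem \ref{thm:gram} in Section \ref{sec:obs}. Its application to the filter is in Section \ref{sec:kalman}.

\subsection{State transformation}
\label{sec:transf}

In the variables $\x_1=\R\rr$, $\x_2=\R\vv_c$, and $\uu=\R\vv_r$, system \eqref{eq:body} becomes
\begin{equation}
\label{eq:nl}
\dot\x_1=-\x_2-\uu,\quad
\dot\x_2=\mathbf{0},\quad
\rho_i=\|\x_1-\R\bb_i\|.
\end{equation}
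This change of variables is known and preserves norms, so statements about observability and estimation errors pass between \eqref{eq:body} and \eqref{eq:nl}.

\subsection{State augmentation}
\label{sec:aug}

The ranges will appear in denominators, which motivates the first assumption.

\begin{assum}
\label{as:range}
There are constants $R_{\min},R_{\max}>0$ with $R_{\min}\le\rho_i(t)\le R_{\max}$ for all $i$ and all $t\ge t_0$.
\end{assum}

The \emph{lift} of a solution of \eqref{eq:nl} is $\x=(\x_1,\x_2,\x_3,x_4,x_5)\in\mathbb{R}^{8+n_r}$, where
\[
\x_3=(\rho_1,\dots,\rho_{n_r}),\quad x_4=\x_1^T\x_2,\quad x_5=\|\x_2\|^2 .
\]
Put $\mathbf{a}_i=-\uu-\R\Sk(\w)\bb_i$. Differentiating $\rho_i^2$, $x_4$, and $x_5$, and using $\bb_i^T\Sk(\w)\bb_i=0$, shows that the lift satisfies
\begin{equation}
\label{eq:dyn}
\left\{
\begin{aligned}
\dot\x_1&=-\x_2-\uu,\qquad \dot\x_2=\mathbf{0},\\
\rho_i\,\dot x_{3,i}&=\mathbf{a}_i^T\x_1+(\R\bb_i)^T(\x_2+\uu)-x_4,\\
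\dot x_4&=-\uu^T\x_2-x_5,\qquad \dot x_5=0 .
\end{aligned}
\right.
\end{equation}
The output $\y$ has the components
\begin{equation}
\label{eq:out}
\left\{
\begin{aligned}
y_1&=x_{3,1},\qquad y_j=x_{3,1}-x_{3,j}\quad(j\ge2),\\
y_{ij}&=\frac{2(\bb_i-\bb_j)^T\R^T\x_1}{\rho_i+\rho_j}+x_{3,i}-x_{3,j}\quad(i<j).
\end{aligned}
\right.
\end{equation}
Since $\rho_i^2-\rho_j^2=\|\bb_i\|^2-\|\bb_j\|^2-2(\bb_i-\bb_j)^T\R^T\x_1$, along the lift these take the measured values
\begin{equation}
\label{eq:meas}
y_1=\rho_1,\quad y_j=\rho_1-\rho_j,\quad
y_{ij}=\frac{\|\bb_i\|^2-\|\bb_j\|^2}{\rho_i+\rho_j}.
\end{equation}

Now regard the coefficients in \eqref{eq:dyn} and \eqref{eq:out} as given functions of time, and let the state range over all of $\mathbb{R}^{8+n_r}$. The result is the LTV system
\begin{equation}
\label{eq:ltv}
\dot\x=\mA(t)\x+\mB(t)\uu,\qquad \y=\mC(t)\x,
\end{equation}
in which every term containing a state, including $\mathbf{a}_i^T\x_1$ and $\uu^T\x_2$, belongs to $\mA\x$ or $\mC\x$. This is system (13) of \cite{MBOS}, with the range states collected in one block.

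\subsection{Observability analysis}
\label{sec:obs}

With $\Phi$ the transition matrix of $\mA$, the observability Gramian is
\[
\W(t,t+\delta)=\int_t^{t+\delta}\Phi^T(\tau,t)\mC^T(\tau)\mC(\tau)\Phi(\tau,t)\,d\tau .
\]
The array is subject to the same condition as in \cite{MBOS}.

\begin{assum}
\label{as:array}
Some four receivers are non-coplanar. Equivalently, the vectors $\bb_1-\bb_j$, $j\ge2$, span $\mathbb{R}^3$.
\end{assum}

The following theorem is the central estimate.

\begin{thm}
\label{thm:gram}
Let Assumptions \ref{as:range} and \ref{as:array} hold, and let $\delta,M>0$. There are $\alpha_1,\alpha_2>0$, depending only on $\delta$, $M$, $R_{\min}$, $R_{\max}$, and the receiver positions, such that
\begin{equation}
\label{eq:gram}
\alpha_1\eye\preceq\W(t,t+\delta)\preceq\alpha_2\eye
\end{equation}
for every window $[t,t+\delta]$, $t\ge t_0$, on which $\|\w\|\le M$ and $\|\uu\|\le M$.
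\end{thm}

\begin{proof}
Fix $\dd\in\mathbb{R}^{8+n_r}$. Let $\z=(\z_1,\z_2,\z_3,z_4,z_5)$ solve $\dot\z=\mA\z$ with $\z(t)=\dd$. Let $\f=\mC\z$, with components indexed as in \eqref{eq:out}, and define $\eps\ge0$ by
\[
\eps^2=\dd^T\W(t,t+\delta)\dd=\int_t^{t+\delta}\|\f(\tau)\|^2d\tau .
\]
All constants below depend only on the data listed in the statement, and $O(\eps)$ denotes a quantity whose norm is at most such a constant times $\eps$.

On the window, $\|\mA\|$ and $\|\mC\|$ are bounded by a constant $L$. Hence $\|\f\|\le Le^{L\delta}\|\dd\|$, which gives the upper bound. The lower bound is the statement that $\dd=O(\eps)$.

\emph{Step 1: four samples.} Put $h=\delta/4$. Since
\[
\eps^2=\int_t^{t+h}\sum_{k=0}^{3}\|\f(\tau+kh)\|^2\,d\tau ,
\]
the integrand is at most $\eps^2/h$ at some $\tau_0\in[t,t+h]$. Thus $\f(\tau_k)=O(\eps)$ at the four instants $\tau_k=\tau_0+kh$, $k=0,\dots,3$. By \eqref{eq:out}, $z_{3,1}=f_1$ and, for $j\ge2$,
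\begin{gather*}
z_{3,j}=f_1-f_j,\\
(\bb_1-\bb_j)^T\R^T\z_1=\tfrac12(\rho_1+\rho_j)(f_{1j}-f_j).
\end{gather*}
The fixed vectors $\bb_1-\bb_j$ span $\mathbb{R}^3$, $\R$ is orthogonal, and $\rho_i\le R_{\max}$. Therefore
\begin{equation}
\label{eq:samples}
\z_1(\tau_k)=O(\eps),\quad \z_3(\tau_k)=O(\eps),\quad k=0,\dots,3 .
\end{equation}

\emph{Step 2: position and current.} The state $\z_2$ is constant and $\z_1(\tau)=\z_1(\tau_0)-(\tau-\tau_0)\z_2$. Taking $\tau=\tau_1$ gives $\z_2=O(\eps)$, and then $\z_1=O(\eps)$ on the whole window. By \eqref{eq:dyn}, the other states satisfy, throughout the window,
\begin{equation}
\label{eq:chain}
\rho_i\,\dot z_{3,i}=-z_4+O(\eps),\qquad \dot z_4=-z_5+O(\eps),
\end{equation}
with $z_5$ constant.

\emph{Step 3: the remaining states.} By \eqref{eq:samples} and the mean value theorem, $\dot z_{3,1}=O(\eps)$ at some $\sigma_1\in[\tau_0,\tau_1]$ and at some $\sigma_2\in[\tau_2,\tau_3]$. By \eqref{eq:chain}, $z_4=O(\eps)$ at both points. As $\sigma_2-\sigma_1\ge h$, the mean value theorem gives a point at which $\dot z_4=O(\eps)$, and so $z_5=O(\eps)$.

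Integrating the second equation of \eqref{eq:chain} from $\sigma_1$ now gives $z_4=O(\eps)$ on the window. Dividing the first by $\rho_i\ge R_{\min}$ and integrating from $\tau_0$ gives $\z_3=O(\eps)$ on the window. Every block of $\dd=\z(t)$ is therefore $O(\eps)$. That is, $\|\dd\|\le K\eps$ for a constant $K>0$, and \eqref{eq:gram} holds with $\alpha_1=K^{-2}$.
\end{proof}

Continuous signals are bounded on compact intervals. Under Assumptions \ref{as:range} and \ref{as:array} alone, Theorem \ref{thm:gram} thus gives $\W(t_0,t_f)\succ0$ for every $t_f>t_0$. In other words, \eqref{eq:ltv} is observable on $[t_0,t_f]$, which is \cite[Thm.~1]{MBOS}. The next result is \cite[Thm.~2]{MBOS}.

\begin{thm}
\label{thm:nl}
Let Assumptions \ref{as:range} and \ref{as:array} hold, and let $t_f>t_0$. The signals $\y$ and $\uu$ on $[t_0,t_f]$, together with the known $\w$ and $\R$, determine the initial state of \eqref{eq:nl}. Any observer for \eqref{eq:ltv} with GAS error dynamics is, through its first two blocks, an observer for \eqref{eq:nl} with GAS error dynamics.
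\end{thm}

\begin{proof}
By \eqref{eq:meas}, the data determine the ranges, and hence $\mA$, $\mB$, and $\mC$. The lifts of two solutions of \eqref{eq:nl} with the same data therefore solve the same system \eqref{eq:ltv} with the same output. Their difference satisfies $\dot\z=\mA\z$ and $\mC\z=\mathbf{0}$, so it vanishes because $\W(t_0,t_f)\succ0$.

The lift $\x$ of the true trajectory solves \eqref{eq:ltv} with the measured input and output. If $\hat\x$ is the estimate produced from these signals, with any initial value, then $\x-\hat\x$ obeys the GAS error dynamics of the observer. Its first two blocks are the estimation errors for \eqref{eq:nl}.
\end{proof}

\begin{rem}
The proof of Theorem \ref{thm:gram} does not use the fact that $\rho_i$, $\w$, $\uu$, and $\R\in SO(3)$ come from one trajectory. The bounds \eqref{eq:gram} remain valid when $\mA$ and $\mC$ are built from any continuous signals obeying the same bounds, such as perturbed sensor readings.
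\end{rem}

\subsection{Kalman filter}
\label{sec:kalman}

Stability of the filter calls for the same constants on all windows, and the last assumption provides them.

\begin{assum}
\label{as:vel}
The velocities $\w$ and $\vv$ are bounded on $[t_0,\infty)$.
\end{assum}

This is only part of \cite[Assumption~3]{MBOS}, which also bounds $\rr$, $\dot\rr$, $\dot\rho_i$, $\dot\w$, and $\dot\vv$. The following theorem therefore contains \cite[Thm.~4]{MBOS}.

\begin{thm}
\label{thm:uco}
Under Assumptions \ref{as:range}--\ref{as:vel}, system \eqref{eq:ltv} is uniformly completely observable. More precisely, for every $\delta>0$ there are $\alpha_1,\alpha_2>0$ such that \eqref{eq:gram} holds for all $t\ge t_0$.
\end{thm}

\begin{proof}
The input satisfies $\|\uu\|\le\|\vv\|+\|\vv_c\|$, and $\|\vv_c\|$ is constant. A single $M$ thus serves for all windows in Theorem \ref{thm:gram}.
\end{proof}

The step from UCO to filter stability is the same as in \cite{MBOS}. It rests on the following classical result \cite{KB}, \cite{Anderson}, in the form given in \cite[Sec.~II-B and Lemma~2.7]{HS}. Let $\mA$ and $\mC$ be continuous and bounded, with $(\mA,\mC)$ UCO. Let $\mQ_x$ and $\mQ_y$ be continuous, symmetric, bounded, and uniformly positive definite. Then, for any $\mP(t_0)\succ0$, the solution of
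\[
\dot\mP=\mA\mP+\mP\mA^T+\mQ_x-\mP\mC^T\mQ_y^{-1}\mC\mP
\]
exists for all $t\ge t_0$, and $\dot{\mathbf{e}}=(\mA-\mP\mC^T\mQ_y^{-1}\mC)\mathbf{e}$ is globally exponentially stable.

Under Assumptions \ref{as:range}--\ref{as:vel} the matrices of \eqref{eq:ltv} are continuous and bounded, and Theorem \ref{thm:uco} supplies UCO. With weights as above, the noise-free error of the filter
\[
\dot{\hat\x}=\mA\hat\x+\mB\uu+\mP\mC^T\mQ_y^{-1}(\y-\mC\hat\x)
\]
is therefore globally exponentially stable. By Theorem \ref{thm:nl}, $\R^T\hat\x_1$ and $\R^T\hat\x_2$ estimate $\rr$ and $\vv_c$, and their errors decay exponentially from any initial estimate.

In \cite{MBOS} the filter is implemented in the body coordinates $\mT\x$, where $\mT=\operatorname{diag}(\R^T,\R^T,\eye)$. In those coordinates the Gramian is $\mT(t)\W(t,t+\delta)\mT^T(t)$, which satisfies \eqref{eq:gram} because $\mT$ is orthogonal. The system matrices $(\mT\mA+\dot\mT)\mT^T$ and $\mC\mT^T$ are again continuous and bounded, so the same conclusion holds for that implementation.

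\section{Conclusions}
\label{sec:conclusions}

The three observability theorems for the USBL/DVL filter of \cite{MBOS} were obtained from one Gramian estimate, whose proof uses four output samples and the mean value theorem. For a non-coplanar array, ranges bounded above and away from zero, and continuous bounded velocities, the augmented system is uniformly completely observable on windows of any length. Since the coefficients are never differentiated, no hypothesis on the accelerations is needed. The filter itself is unchanged, and simulations of its performance can be found in \cite{MBOS}.

\begin{thebibliography}{99}

\bibitem{MBOS}
M.~Morgado, P.~Batista, P.~Oliveira, and C.~Silvestre, ``Position USBL/DVL sensor-based navigation filter in the presence of unknown ocean currents,'' arXiv:1008.4536, 2010. All numbering and comparisons refer to this text. The journal version (\emph{Automatica}, vol.~47, 2011) was not consulted.

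\bibitem{BPP}
P.-J.~Bristeau, N.~Petit, and L.~Praly, ``Design of a navigation filter by analysis of local observability,'' in \emph{Proc. 49th IEEE Conference on Decision and Control}, 2010.

\bibitem{BPSO}
P.~Batista, N.~Petit, C.~Silvestre, and P.~Oliveira, ``Relaxed conditions for uniform complete observability and controllability of LTV systems with bounded realizations,'' in \emph{Proc. IFAC World Congress}, Toulouse, 2017.

\bibitem{MES}
P.~Morin, A.~Eudes, and G.~Scandaroli, ``Uniform observability of linear time-varying systems and application to robotics problems,'' in \emph{Geometric Science of Information}, Springer, 2017, pp.~336--344.

\bibitem{Berkane}
S.~Berkane, ``Uniform observability criteria for linear time-varying systems,'' arXiv:2610.34581, 2026.

\bibitem{IP}
G.~Indiveri and G.~Parlangeli, ``Further results on the observability analysis and observer design for single range localization in 3D,'' arXiv:1308.0517, 2013.

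\bibitem{HS}
T.~Hamel and C.~Samson, ``Riccati observers for position and velocity bias estimation from either direction or range measurements,'' arXiv:1606.07735, 2016.

\bibitem{HHS}
T.~Hamel, M.-D.~Hua, and C.~Samson, ``Correction to: `Position estimation from direction or range measurements','' arXiv:2009.06278, 2020.

\bibitem{GT}
D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd~ed. Springer, 1983.

\bibitem{ZZ}
L.~Zhang and Q.~Zhang, ``Observability conservation by output feedback and observability Gramian bounds,'' \emph{Automatica}, vol.~60, 2015.

\bibitem{KB}
R.~E.~Kalman and R.~S.~Bucy, ``New results in linear filtering and prediction theory,'' \emph{Journal of Basic Engineering}, vol.~83, pp.~95--108, 1961.

\bibitem{Anderson}
B.~D.~O.~Anderson, ``Stability properties of Kalman--Bucy filters,'' \emph{Journal of the Franklin Institute}, vol.~291, pp.~137--144, 1971.

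\end{thebibliography}

\end{document}
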